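# Width, Depth and Training-Time Limits Commute in Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Hayou proved that a Depth-$\mu$P linear residual network of width $n$ and depth $L$, trained for a fixed number $T$ of clipped gradient steps, is within $C_T(n^{-1/2}+L^{-1/2})$ of a deterministic limit. We remove the dependence on $T$ and obtain the sharp depth rate. For every finite dataset with scalar labels and every learning rate below a threshold independent of $n$ and $L$, the error is $O(n^{-1/2}+L^{-1})$ with high probability, simultaneously at *all* training steps. The bound holds with or without clipping and for all sub-Gaussian initializations. It covers test predictions, feature covariances and the tangent kernel. It extends to every learning rate at which the limit converges to a linearly stable minimizer, and we show that it can fail beyond that range.

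## 1. Introduction

A scaling limit describes a large network only for as long as the network stays close to it. Networks are usually trained for many steps, often until the loss stops decreasing. The number of steps is therefore a third large parameter, alongside the width $n$ and the depth $L$.

For residual branches scaled by $L^{-1/2}$, Hayou and Yang [2] showed that the width and depth limits commute at initialization. Zhang and Hayou [1, Theorem 4.1] extended this to Gaussian linear networks trained for $T$ clipped gradient steps, with an $\mathbb L_2$ error of at most $C_T(n^{-1/2}+L^{-1/2})$. Their constant deteriorates at every step, so the bound does not describe a complete training run. Their experiments also suggest a depth error of order $L^{-1}$, which their proof does not reach.

We first show that the rate over any fixed horizon is $n^{-1/2}+L^{-1}$, with a matching lower bound. We then prove that the same rate holds over the infinite horizon when the learning rate is below a constant determined by the data. The targets need not be small and the inputs need not be whitened. For larger learning rates we give a stability criterion, together with an example in which it identifies the exact threshold.

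The proof compares two finite networks of arbitrary sizes directly. We show that the entire training trajectory is a Lipschitz function of an array of inner products computed at initialization. Randomness enters only in estimating that array.

**Related Work.** The Depth-$\mu$P limit was derived in [3, 4] and studied further in [5]. For two-layer blocks with an $L^{-1}$ multiplier, [6, 7, 8] give quantitative joint limits over bounded horizons. Width bounds that are uniform in time are known in the kernel regime at fixed depth [9], and for shallow mean-field networks whose limiting loss decays fast enough [10]. For linear $\mu$P networks of fixed depth, [11] proves a quantitative width limit and shows that the limit converges exponentially to the minimum-norm solution. Depth-uniform convergence of gradient flow in linear residual networks is proved in [12] under an upper bound on the initial loss, and in [13] under an a priori bound on the trajectory. We need neither assumption.

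We take three devices from [1]: surrogate states with frozen kernels, net arguments at moment order comparable to $n$, and Volterra expansions around the initialization. Bounding the gradient below by keeping the predictor away from zero appears in [12, 14]. Our path-length estimate follows [15], and we close it with the divergent-integral condition of the Hadamard–Lévy theorem. The instability in Proposition 3.2 is the onset of the catapult effect [16].

## 2. Setup and Notation

### 2.1 Model and parameterization

As in [1], the network is
$$f_{n,L}(x)=\tfrac1n\,\xi^\top A_L\cdots A_1W_0x,\qquad A_\ell=I+L^{-1/2}W_\ell ,$$
with $W_0\in\mathbb R^{n\times d}$, $W_\ell\in\mathbb R^{n\times n}$ and $\xi\in\mathbb R^n$. Only $W_1,\dots,W_L$ are trained.

At initialization, the entries $\zeta$ of $\sqrt d\,W_0$, $\sqrt n\,W_\ell$ and $\xi$ are independent and centered, have variance one, and satisfy $\mathbb E\,\mathrm e^{s\zeta}\le \mathrm e^{\sigma^2s^2/2}$ for all real $s$. The setting of [1] is the Gaussian case.

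Set $Z=\sqrt{d/n}\,W_0$, $z=\xi/\sqrt n$ and $\bar Z=[Z,z]$. Then
$$f_{n,L}(x)=x^\top F/\sqrt d,\qquad F=(A_L\cdots A_1Z)^\top z\in\mathbb R^d .$$
A bound on the predictor $F$ thus controls the output at every input.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For random $X$, $\|X\|_p$ is the $\mathbb L_p$ norm of $|X|$ or $\|X\|$. Also $\operatorname{tr}_n=n^{-1}\operatorname{tr}$, and every integration variable ranges over $[0,1]$.

### 2.2 Width–Depth Commutativity

Let $F_k$ be the predictor after $k$ steps.

**Definition 1 (Uniform commutativity).** The width and depth limits *commute uniformly in time* if there are deterministic vectors $F_k^\infty$ such that $\sup_{k\ge0}|F_k-F_k^\infty|\to0$ in probability as $\min\{n,L\}\to\infty$.

### 2.3 Training dynamics

Given data $(x_i,y_i)_{i\le N}$, let $\Sigma=\frac1{Nd}\sum_i x_ix_i^\top\neq0$ and let $\mathcal E$ be its range. Let $F_\star\in\mathcal E$ be the minimum-norm least-squares predictor. The loss is
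$$\mathcal L=\frac1{2N}\sum_i\bigl(f_{n,L}(x_i)-y_i\bigr)^2=\frac12|\varepsilon|^2+\text{const},\qquad \varepsilon=\Sigma^{1/2}(F-F_\star)\in\mathcal E .$$
Fix $\lambda,\Lambda,\rho>0$ such that the nonzero eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$ and $|F_\star|\le\rho$.

Write $A_\ell=A_\ell^{(0)}+V_\ell/L$, where $A_\ell^{(0)}$ is the initial value. For $t\in I_\ell=(\frac{\ell-1}L,\frac\ell L]$, put
$$V(t)=V_\ell,\qquad Y(t)=A_{\ell-1}\cdots A_1Z,\qquad B(t)=(A_L\cdots A_{\ell+1})^\top z .$$
The norm $|V|=(\int\|V(t)\|_{\rm F}^2\,dt)^{1/2}$ equals the Euclidean norm of the displacement of $(W_1,\dots,W_L)$. Gradients in $V$ are taken for this norm. We write $Y[V]$, $F[V]$ and so on to display the dependence on $V$.

The feature covariance is $Q(t)=Y(t)^\top Y(t)$, and the tangent kernel is $\Theta=\int|B|^2Q\,dt$. With $H=\Sigma^{1/2}\Theta\Sigma^{1/2}$, viewed as an operator on $\mathcal E$,
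$$\nabla\mathcal L=B\,(Y\Sigma^{1/2}\varepsilon)^\top,\qquad|\nabla\mathcal L|^2=\varepsilon^\top H\varepsilon .$$

From now on a subscript $k$ or $r$ on these objects denotes the training step. Gradient descent with learning rate $\eta$ and clipping radius $\tau\in(0,\infty]$ starts at $V_0=0$ and iterates
$$V_{k+1}=V_k-B_k(Y_k\gamma_k)^\top,\qquad\gamma_k=\eta\chi_k\Sigma^{1/2}\varepsilon_k,\qquad\chi_k=\min\{1,\tau/|\nabla\mathcal L(V_k)|\}.\tag{1}$$
This is the algorithm of [1], and $\tau=\infty$ is ordinary gradient descent. Telescoping the product of the layers gives
$$F[V']-F[V]=\int Y[V']^\top(V'-V)^\top B[V]\,dt .\tag{2}$$
Set $\bar\Theta_k=\int|B_k|^2Y_{k+1}^\top Y_k\,dt$ and $\bar H_k=\Sigma^{1/2}\bar\Theta_k\Sigma^{1/2}$, again on $\mathcal E$. Then, exactly,
$$F_{k+1}=F_k-\bar\Theta_k\gamma_k,\qquad\varepsilon_{k+1}=(I-\eta\chi_k\bar H_k)\varepsilon_k .\tag{3}$$

Unless stated otherwise, constants $c,C>0$ depend only on $\sigma,\lambda,\Lambda,\rho,\tau$ and on any parameters shown as subscripts.

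## 3. Width and Depth Limits over a Fixed Horizon

For all $\eta$ and $\tau$, Section 4.2 constructs deterministic limits $F_k^\infty,\Theta_k^\infty,Q_k^\infty$, which do not depend on the law of the entries. They determine $\varepsilon_k^\infty$ and $H_k^\infty$. Define
$$\operatorname{Err}_k=|F_k-F_k^\infty|+\|\Theta_k-\Theta_k^\infty\|+\int\|Q_k-Q_k^\infty\|\,dt .$$

**Proposition 3.1 (Sharp rate at every learning rate).** *Let $\eta>0$, $\tau<\infty$, $T\ge1$ and $p\ge2$. For all $n,L\ge1$,*
$$\Bigl\|\max_{k\le T}|F_k-F_k^\infty|\Bigr\|_p\le C_{T,\eta,p}\Bigl(\sqrt{d/n}+L^{-1}\Bigr).$$
*If $F_\star\ne0$, then $\max_{k\le1}\|F_k-F_k^\infty\|_2\ge c\,(\sqrt{d/n}+L^{-1})$, where $c>0$ also depends on $\eta$ and $|F_\star|$.*

By uniqueness of limits, $x^\top F_k^\infty/\sqrt d$ is the limit $f_\infty^{(k),\tau}$ of [1]. The proposition confirms the depth exponent suggested by the experiments there. The next result shows that an infinite horizon requires some condition on $\eta$.

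**Proposition 3.2 (Failure after logarithmically many steps).** *Take Gaussian initialization, any $\tau\in(0,\infty]$, and one training pair $(x,0)$ with $q_0=|x|^2/d>0$. The limiting output at $x$ is zero at every step. If $\eta>2/(\mathrm eq_0)$, there are $\alpha,C>0$ independent of $n,L$ such that*
$$\mathbb P\Bigl(\max_{k\le C\log n}|f_{n,L}^{(k)}(x)|>\alpha\Bigr)\to1\qquad\text{as }\min\{n,L\}\to\infty .$$

Both propositions are proved in Appendix D.

## 4. Width–Depth Commutativity throughout Training

**Theorem 4.1 (Commutativity uniformly in time).** *There is $\eta_0>0$, depending only on $\sigma,\lambda,\Lambda,\rho$, with the following property. Let $0<\eta\le\eta_0$, $\tau\in(0,\infty]$, $L\ge1$, $u\ge2$ and $n\ge C(d+u)$. With probability at least $1-3\mathrm e^{-u}$,*
$$\sup_{k\ge0}\operatorname{Err}_k\le C\left(\sqrt{\frac{d+u}n}+\frac1L\right).\tag{4}$$
*Moreover, $|F_k^\infty-F_\star|\le C\mathrm e^{-c\eta k}$. The constants do not depend on $n,L,d,N,k$ or $\eta$.*

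In particular, $F_k\to F_\star$ in probability as $n,L,k\to\infty$ at arbitrary relative speeds.

**Corollary 4.2 (Moment bounds).** *Let $\eta\le\eta_0$ and $p\ge2$.*

*(a) If $\tau<\infty$ and $n\ge Cd$, then*
$$\Bigl\|\max_{k\le c_pn/(\eta\tau)}|F_k-F_k^\infty|\Bigr\|_p\le C_p\Bigl(\sqrt{d/n}+L^{-1}\Bigr).$$

*(b) Suppose training is halted just before the first update that would increase the loss. Then, for all $n,L$ and $\tau\in(0,\infty]$,*
$$\Bigl\|\sup_{k\ge0}|\varepsilon_k-\varepsilon_k^\infty|\Bigr\|_p\le C_p\Bigl(\sqrt{d/n}+L^{-1}\Bigr).$$

For one training pair, $|\varepsilon_k-\varepsilon_k^\infty|$ is the output error bounded in [1].

Call $(\eta,\tau)$ *stable* if $\sum_k|\varepsilon_k^\infty|<\infty$ and, for some $\omega\in(0,1)$, the spectrum of $\eta H_k^\infty$ lies in $[\omega,2-\omega]$ for all large $k$. This condition concerns only the limit, and it allows any initial transient.

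**Theorem 4.3 (All stable learning rates).** *If $(\eta,\tau)$ is stable, then (4) holds with probability at least $1-3\mathrm e^{-u}$ whenever $u\ge2$, $n\ge C(d+u)$ and $L\ge C$. Here $C$ depends on $\sigma,\eta,\tau$ and the data.*

**Remark 4.4 (Sharpness).** By Proposition 3.1 and its proof, neither $\sqrt{d/n}$ nor $L^{-1}$ can be improved. In the example of Proposition 3.2, $\varepsilon_k^\infty=0$ and $H_k^\infty=\mathrm eq_0$ for all $k$. Uniform commutativity therefore holds there for $\eta<2/(\mathrm eq_0)$ and fails for $\eta>2/(\mathrm eq_0)$.

### 4.1 Understanding the difficulty of an infinite horizon

Clipping gives only $|V_k|\le k\eta\tau$. To bound $|V_k|$ for all $k$, we need a lower bound on $\Theta$. At distance $R$ from initialization, the usual estimate on products of layers gives at best $\sqrt{\lambda_{\min}(\Theta)}\gtrsim\mathrm e^{-CR}$. This is integrable in $R$, so it guarantees only a bounded decrease of the residual and handles only small targets.

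We use just the first $cL/(1+R)^2$ layers, where the features cannot have moved much. This gives $\sqrt{\lambda_{\min}(\Theta)}\gtrsim|F|/(1+R)$. The integral of $1/(1+R)$ diverges, so every target is reached.

The depth rate needs a separate idea. The pathwise Euler comparison with a matrix diffusion in [1] costs $L^{-1/2}$. Training, however, depends only on inner products of states, and we show that their depth bias is $O(L^{-1})$.

### 4.2 Proof Overview

A *network* will mean a realization of the initial weights, of any width and depth. Let $S_{i,j}=A_j^{(0)}\cdots A_{i+1}^{(0)}$, with $S_{i,i}=I$. A network is *$K$-regular* if
$$\tfrac12|v|\le|\bar Zv|\le2|v|\ \text{ for all }v,\qquad\|S_{i,j}-I\|\le K\bigl((j-i)/L\bigr)^{1/4}\ \text{ for all }i\le j .$$

For $t\in I_\ell$ and $s\in I_j$, set $a(t)=S_{0,\ell-1}Z$ and $b(t)=S_{\ell,L}^\top z$. Set $S(t,s)=S_{j,\ell-1}$ if $j<\ell$, and $S(t,s)=0$ otherwise. Starting from $a_0=a$ and $b_0=b$, define
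$$\begin{aligned}a_m(t;s_1,\dots,s_m)&=S(t,s_1)\,b_{m-1}(s_1;s_2,\dots,s_m),\\ b_m(t;s_1,\dots,s_m)&=S(s_1,t)^\top a_{m-1}(s_1;s_2,\dots,s_m).\end{aligned}$$

The *moment array* $M$ consists of $F_0$ and the following functions on $[0,1]^{m+m'+1}$, for $m,m'\ge0$:
$$M^a_{mm'}=a_m(t;\mathbf s)^\top a_{m'}(t;\mathbf s'),\qquad M^b_{mm'}=b_m(t;\mathbf s)^\top b_{m'}(t;\mathbf s').$$
Their sizes do not depend on $n$ or $L$. All such arrays therefore lie in one space, with norm
$$\|M\|_{\mathfrak M}=|F_0|+\sum_{m,m'\ge0}\frac1{\sqrt{m!\,m'!}}\int\bigl(\|M^a_{mm'}\|+\|M^b_{mm'}\|\bigr).$$

**Convergence of training.** The first step is deterministic.

**Proposition 4.5.** *There are $\delta_0,\eta_0,R_*>0$ depending only on $K,\lambda,\Lambda,\rho$, and $\nu>0$ depending also on $\tau$, with the following property. If a $K$-regular network has $\Theta_0\succeq\frac12I$ and $|F_0|\le\delta_0$, and if $\eta\le\eta_0$, then for all $k$,*
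$$|V_k|\le R_*,\qquad\|I-\eta\chi_k\bar H_k\|\le1-\nu\eta .$$

**Comparison of two networks.** The second step is also deterministic. Primes refer to the second network.

**Proposition 4.6.** *Train two $K$-regular networks with the same data, $\eta$ and $\tau$. Let $0\le k_0\le T\le\infty$, $\nu>0$ and $\eta(k_0+1)\le R$. Suppose that both satisfy*
$$\sup_{k\le T}|V_k|\le R,\qquad\eta\sum_{k<T}|\varepsilon_k|\le R,\qquad\|I-\eta\chi_k\bar H_k\|\le1-\nu\eta\quad(k_0\le k<T).$$
*Then*
$$\sup_{k\le T}\Bigl(|F_k-F_k'|+\|\Theta_k-\Theta_k'\|+\int\|Q_k-Q_k'\|\,dt\Bigr)\le C_{K,R,\nu}\|M-M'\|_{\mathfrak M}.$$

**Moments at initialization.** Put $\theta_L=(1+1/L)^{L-1}\ge1$ and $\theta_\infty=\mathrm e$.

**Proposition 4.7.** *There are deterministic arrays $M_L$, $1\le L\le\infty$, independent of the law of the entries, and constants $K,C$ depending only on $\sigma$, such that:*

1. *$\|M_L-M_\infty\|_{\mathfrak M}\le C/L$.*
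2. *If $u\ge2$ and $n\ge C(d+u)$, then with probability at least $1-3\mathrm e^{-u}$ the network is $K$-regular and $\|M-M_L\|_{\mathfrak M}\le C\sqrt{(d+u)/n}$.*
3. *The components of $M_L$ that pair $Z$ with $z$ vanish, and the others are multiples of the identity. Every $K$-regular network satisfies $|F_0|+\|\Theta_0-\theta_LI\|\le C\|M-M_L\|_{\mathfrak M}$.*

These three propositions are proved in Appendices A, B and C.

**Construction of the limit.** By Proposition 4.7, there is a deterministic *reference sequence* of $K$-regular networks whose depths tend to infinity and whose arrays tend to $M_\infty$.

Fix any $\eta$, $\tau$ and finite $T$. Lemma A.1 below and induction on $k$ bound $|V_k|$ and $|\varepsilon_k|$ for $k\le T$, uniformly over $K$-regular networks. So Proposition 4.6 applies with $k_0=T$. It shows that $(F_k,\Theta_k,Q_k)$ is Cauchy along the reference sequence, and we define $(F_k^\infty,\Theta_k^\infty,Q_k^\infty)$ as the limit. Interlacing two reference sequences shows that the choice of sequence does not matter. Comparing with the reference sequence, every $K$-regular network satisfies
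$$\max_{k\le T}\operatorname{Err}_k\le C_{T,\eta}\|M-M_\infty\|_{\mathfrak M}.\tag{5}$$

**Proof of Theorem 4.1.** Work on the event in Proposition 4.7(2), enlarging $C$ in the condition $n\ge C(d+u)$ as needed. By Proposition 4.7(3), the random network satisfies the hypotheses of Proposition 4.5. So do all but finitely many reference networks.

By (3), each of these networks has $|\varepsilon_k|\le C(1-\nu\eta)^k$, and hence $\eta\sum_k|\varepsilon_k|\le C/\nu$. Apply Proposition 4.6 with $k_0=0$ and $T=\infty$, and pass to the limit along the reference sequence. This gives $\sup_k\operatorname{Err}_k\le C\|M-M_\infty\|_{\mathfrak M}$, which proves (4). It also gives $|\varepsilon_k^\infty|\le C\mathrm e^{-\nu\eta k}$.

Let $O$ equal $I$ on $\mathcal E$ and $-I$ on $\mathcal E^\perp$. Replacing $Z$ by $ZO$ leaves every $V_k$ unchanged and replaces $F_k$ by $OF_k$. By Proposition 4.7(3), it maps reference sequences to reference sequences. Hence $F_k^\infty=OF_k^\infty$, so $F_k^\infty\in\mathcal E$ and $|F_k^\infty-F_\star|\le\lambda^{-1/2}|\varepsilon_k^\infty|$. ∎

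## 5. Conclusion

For Depth-$\mu$P linear residual networks, the width and depth limits commute over the whole training run, at the sharp rate $n^{-1/2}+L^{-1}$. This holds at all small learning rates and at all stable ones.

Some limitations remain. The constants depend on the smallest nonzero eigenvalue of $\Sigma$, and $\eta_0$ is not optimized. Without the stopping rule, our infinite-horizon bound holds with high probability, while the $\mathbb L_p$ bound covers a number of steps proportional to $n$. For vector outputs, we verify stability only for whitened inputs (Appendix E).

## A. Convergence of Training

Fix a $K$-regular network and put $\bar K=1+K$. Telescoping the products of layers gives
$$Y(t)=a(t)+\int S(t,s)V(s)Y(s)\,ds,\qquad B(t)=b(t)+\int S(s,t)^\top V(s)^\top B(s)\,ds .\tag{6}$$

**Lemma A.1.** *If $|V|\le R$, adding a function $g$ to the right side of either equation in (6) changes its solution by at most $\mathrm e^{\bar KR}\sup_t\|g(t)\|$.*

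*On $\{|V|\le R\}$, the maps $Y,B$ (in supremum norm) and $F,\Theta,\nabla\mathcal L$ are bounded and Lipschitz. On this ball, $|\nabla\mathcal L|\le C|\varepsilon|$ and $\|\bar\Theta_k-\Theta_k\|\le C|V_{k+1}-V_k|$. The constants depend only on $K,R,\Lambda,\rho$.*

*Proof.* We have $\|S(t,s)\|\le\bar K\mathbf 1_{s<t}$ and $\int\|V(s)\|\,ds\le R$. Gronwall's inequality gives the first claim and bounds $Y$ and $B$. Replacing $V$ by $V'$ adds a function of norm at most $C|V-V'|$ to (6), so $Y$ and $B$ are Lipschitz. The other claims follow from (2) and the definitions. ∎

**Lemma A.2 (The first layers).** *For every $V$,*
$$\Theta[V]\succeq c_K\frac{|F[V]|^2}{(1+|V|)^2}\,I ,$$
*where $c_K>0$ depends only on $K$.*

*Proof.* Choose $\beta\in(0,1]$ with $2K\beta^{1/4}+2\bar K^2\sqrt\beta\,\mathrm e^{\bar K\sqrt\beta}\le\frac14$. Let $R=|V|$ and $j=\lceil\beta L/(1+R)^2\rceil\in[1,L]$.

Take $t\in I_\ell$ with $\ell\le j$. Then $(\ell-1)/L\le\beta/(1+R)^2$, so Cauchy–Schwarz gives $L^{-1}\sum_{i<\ell}\|V(i/L)\|\le\sqrt\beta$. By (6), Gronwall's inequality and the choice of $\beta$, we get $\|Y(t)-Z\|\le\frac14$. Thus $Q(t)\succeq\frac1{16}I$ and $\|Y(t)\|\le3$.

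Also $F=Y(t)^\top A_\ell^\top B(t)$ and $\|A_\ell\|\le\bar K+R/\sqrt L$. Hence $|B(t)|\ge|F|/(3(\bar K+R/\sqrt L))$. Integrating over the first $j$ layers gives
$$\Theta\succeq\frac jL\cdot\frac{|F|^2}{144(\bar K+R/\sqrt L)^2}\,I .$$
Finally,
$$\frac Lj\Bigl(\bar K+\frac R{\sqrt L}\Bigr)^2\le\frac{2\bar K^2L}j+\frac{2R^2}j\le\Bigl(\frac{2\bar K^2}\beta+2\Bigr)(1+R)^2.\qquad∎$$

*Proof of Proposition 4.5.* By Lemma A.1, there is $r_0\in(0,1]$ such that $\Theta[V]\succeq\frac14I$ for $|V|\le r_0$. Set
$$\delta_0=\frac{r_0}8\sqrt{\frac\lambda\Lambda},\qquad c_1=\min\Bigl\{\frac12,\sqrt{c_K}\,\delta_0\Bigr\},\qquad R_*=\exp\Bigl(\frac{2(1+\rho)}{c_1}\sqrt{\frac\Lambda\lambda}\Bigr).$$
Let $G\ge1$ bound both $|\nabla\mathcal L|$ and the Lipschitz constant of $\nabla\mathcal L$ on the ball of radius $R_*+1$. Require $\eta_0\le1/G$. Put $s_k=\sum_{r<k}|V_{r+1}-V_r|$ and $\vartheta_k=\lambda_{\min}(\Theta_k)$.

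We prove $s_k\le R_*$ by induction. Assume it for $k$, and let $r\le k$. Then $|V_{r+1}|\le R_*+1$, and the descent inequality for a $G$-smooth function gives
$$|\varepsilon_r|^2-|\varepsilon_{r+1}|^2\ge|\nabla\mathcal L(V_r)|\,(s_{r+1}-s_r).$$
Since $|\nabla\mathcal L(V_r)|\ge\sqrt{\lambda\vartheta_r}\,|\varepsilon_r|$, it follows that
$$|\varepsilon_r|-|\varepsilon_{r+1}|\ge\tfrac12\sqrt{\lambda\vartheta_r}\,(s_{r+1}-s_r).\tag{7}$$
If $\varepsilon_r=0$, both sides of (7) vanish.

If $s_r\le r_0$, then $\vartheta_r\ge\frac14$. Otherwise, sum (7) up to the first time the path length exceeds $r_0$. Since the residual norm is nonincreasing, this gives $|\varepsilon_0|-|\varepsilon_r|\ge\frac14\sqrt\lambda\,r_0$. Hence $|F_r-F_0|\ge2\delta_0$ and $|F_r|\ge\delta_0$. By Lemma A.2, in both cases $\sqrt{\vartheta_r}\ge c_1/(1+s_r)$. Summing (7) again,
$$\sqrt\Lambda(1+\rho)\ge|\varepsilon_0|\ge\frac{c_1\sqrt\lambda}2\sum_{r\le k}\frac{s_{r+1}-s_r}{1+s_r}\ge\frac{c_1\sqrt\lambda}2\log(1+s_{k+1}).$$
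Thus $s_{k+1}\le R_*$, which completes the induction.

Consequently $h_*I\preceq H_k\preceq CI$ on $\mathcal E$, where $h_*=\lambda c_1^2/(1+R_*)^2$, and $\|\bar H_k-H_k\|\le C\eta$. Decrease $\eta_0$ so that $C\eta_0\le\min\{1,h_*/2\}$. Then $\|I-\eta\chi_k\bar H_k\|\le1-\eta\chi_kh_*/2$. Since $\chi_k\ge\min\{1,\tau/G\}$, we may take $\nu=\frac12h_*\min\{1,\tau/G\}$. ∎

## B. Comparison of Two Networks

We prove Proposition 4.6. Constants here may depend on $K,R,\nu$, and all step indices are at most $T$. Put
$$\delta=\|M-M'\|_{\mathfrak M},\qquad Q_{rk}=Y_r^\top Y_k,\qquad P_{rk}=B_r^\top B_k .$$

### B.1 Surrogate construction

We drive the first network with the coefficients of the second:
$$\begin{aligned}\widetilde Y_k(t)&=a(t)-\sum_{r<k}\int S(t,s)\,\widetilde B_r(s)\,\gamma_r'^\top Q'_{rk}(s)\,ds,\\ \widetilde B_k(t)&=b(t)-\sum_{r<k}\int S(s,t)^\top\widetilde Y_r(s)\,\gamma_r'P'_{rk}(s)\,ds .\end{aligned}\tag{8}$$
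By (1) and (6), $Y_k'$ and $B_k'$ solve the same recursion with $a',b',S'$ in place of $a,b,S$. Iterating both recursions gives
$$\widetilde Y_k(t)=\sum_{m\le k}\int a_m(t;\mathbf s)\,c_{km}(\mathbf s)\,d\mathbf s,\qquad Y_k'(t)=\sum_{m\le k}\int a_m'(t;\mathbf s)\,c_{km}(\mathbf s)\,d\mathbf s,$$
with the *same* coefficients $c_{km}$.

Each substitution lowers the step index strictly. So $c_{km}$ is a sum, over $k>r_1>\dots>r_m\ge0$, of products of $m$ factors whose norms are at most $C|\gamma'_{r_i}|$. Since $\sum_{r<T}|\gamma_r'|\le\sqrt\Lambda R$,
$$\|c_{km}(\mathbf s)\|\le C^m/m!\qquad\text{uniformly in }k\text{ and }\mathbf s .$$
The backward states have the same expansions in $b_m$ and $b_m'$.

We have $\|a_m\|,\|b_m\|\le2\bar K^{m+1}$, so the surrogate states are uniformly bounded. Moreover $C^m/m!\le C'/\sqrt{m!}$. Multiplying the expansions, the surrogate Gram matrices therefore satisfy
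$$\sup_{r,k}\int\bigl(\|\widetilde Q_{rk}-Q'_{rk}\|+\|\widetilde P_{rk}-P'_{rk}\|\bigr)dt\le C\delta .\tag{9}$$

Define $\widetilde V_k=-\sum_{r<k}\widetilde B_r(\widetilde Y_r\gamma_r')^\top$. It is constant on each cell $I_\ell$ of the first network, so it is a parameter of that network. Also $|\widetilde V_k|\le C$. The first equation in (8) now reads
$$\widetilde Y_k(t)=a(t)+\int S(t,s)\widetilde V_k\widetilde Y_k\,ds+\sum_{r<k}\int S(t,s)\widetilde B_r\gamma_r'^\top(\widetilde Q_{rk}-Q'_{rk})\,ds .$$
By (9), the last sum has norm at most $C\delta$. The backward equation has the same form, with error $\sum_{r<k}\int S(s,t)^\top\widetilde Y_r\gamma_r'(\widetilde P_{rk}-P'_{rk})\,ds$. Lemma A.1 yields
$$\sup_{k,t}\bigl(\|Y[\widetilde V_k]-\widetilde Y_k\|+\|B[\widetilde V_k]-\widetilde B_k\|\bigr)\le C\delta .\tag{10}$$

### B.2 Error propagation

Set
$$D_k=|V_k-\widetilde V_k|+\delta,\qquad U_k=|\varepsilon_k-\varepsilon_k'|,\qquad\alpha_k=\eta|\varepsilon_k'|,$$
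so that $\sum_{k<T}\alpha_k\le R$. By (10) and Lemma A.1, $Y_k$ and $B_k$ are uniformly within $CD_k$ of $\widetilde Y_k$ and $\widetilde B_k$. Together with (9), this gives
$$\|\Theta_k-\Theta_k'\|+\int\|Q_k-Q_k'\|\,dt\le CD_k,\qquad\|\bar\Theta_k-\bar\Theta_k'\|\le C(D_k+D_{k+1}).\tag{11}$$

The map $x\mapsto\min\{1,\tau/\sqrt x\}$ is Lipschitz on $[0,\infty)$, and $|\nabla\mathcal L|^2=\varepsilon^\top H\varepsilon$. Hence $|\chi_k-\chi_k'|\le C(D_k+U_k)$, and
$$|\gamma_k-\gamma_k'|\le C\eta U_k+C\alpha_k(D_k+U_k).\tag{12}$$
Subtracting the updates of $V_k$ and $\widetilde V_k$, we obtain
$$D_{k+1}\le D_k+C_1\eta U_k+C\alpha_k(D_k+U_k).\tag{13}$$
In particular $D_{k+1}\le C(D_k+U_k)$. Subtracting the residual recursions in (3) and using (11) now gives
$$U_{k+1}\le\|I-\eta\chi_k\bar H_k\|\,U_k+C\alpha_k(D_k+U_k).\tag{14}$$

Let $E_k=D_k+(1+C_1/\nu)U_k$. For $k\ge k_0$, the contraction in (14) absorbs the term $C_1\eta U_k$ in (13). Therefore
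$$E_{k+1}\le(1+C\alpha_k+C\eta\mathbf 1_{k<k_0})E_k .$$
Since $E_0\le C\delta$ and $\eta k_0\le R$, we get $\sup_kE_k\le C\delta$. By (11), this proves the bounds on $\Theta$ and $Q$.

It remains to bound $F$, including its component outside $\mathcal E$. Summing (14) over $k\ge k_0$ gives $\nu\eta\sum_{k_0\le k<T}U_k\le C\delta$. Also $\eta\sum_{k<k_0}U_k\le C\delta$. By (12), $\sum_{k<T}|\gamma_k-\gamma_k'|\le C\delta$. Finally, (3) and (11) give
$$|F_k-F_k'|\le\delta+\sum_{r<k}\bigl(C|\gamma_r-\gamma_r'|+C\delta|\gamma_r'|\bigr)\le C\delta .\qquad∎$$

## C. Random-Matrix Estimates

In this appendix, constants depend only on $\sigma$ and all weights are at initialization. We use four published facts.

**(F1)** [17] For real martingale differences $\Delta_i$ and $p\ge2$, $\|\sum_i\Delta_i\|_p^2\le(p-1)\sum_i\|\Delta_i\|_p^2$.

**(F2)** [18] If $X$ has independent centered $\sigma$-sub-Gaussian coordinates, then
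$$\mathbb P\bigl(|X^\top AX-\mathbb EX^\top AX|>t\bigr)\le2\exp\bigl(-c\min\{t^2/\|A\|_{\rm F}^2,\ t/\|A\|\}\bigr).$$

**(F3)** [19] Let the $W_\ell$ be Gaussian. The expected normalized trace of a monomial in the $W_\ell$ and $W_\ell^\top$ is $\sum_\pi n^{-g(\pi)}$, summed over pairings of factors with equal layer indices. The integers $g(\pi)\ge0$ do not depend on $n$. Moreover, $g(\pi)=0$ exactly when $\pi$ is noncrossing and every pair joins a transposed factor to an untransposed one.

**(F4)** [20] If events $E_i$ are determined by independent variables, each of which affects at most two of the events, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/2}$.

For unit vectors $v,v'$, the quantity $v^\top\bar Z^\top A\bar Zv'$ is a quadratic form in the entries of $\sqrt n\bar Z$. Its matrix has operator norm $\|A\|/n$ and Frobenius norm at most $\|A\|/\sqrt n$. Apply (F2) on a $\frac14$-net of size at most $9^{d+1}$ and integrate the tail. For deterministic $A$ and $p\ge2$, this gives
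$$\bigl\|\bar Z^\top A\bar Z-(\operatorname{tr}_nA)I\bigr\|_p\le C\|A\|\Bigl(\sqrt{\tfrac{d+p}n}+\tfrac{d+p}n\Bigr).\tag{15}$$

### C.1 Products of layers

**Lemma C.1.** *Suppose the entries of $\sqrt nW_\ell$ are independent, centered and $\sigma$-sub-Gaussian, with any variances. Then $\|S_{i,j}-I\|_q\le C\sqrt{(j-i)/L}$ for $2\le q\le8n$, and $\|S_{i,j}\|_q\le C_q$ for every $q\ge2$. For some $K=K(\sigma)$, the second condition of $K$-regularity holds with probability at least $1-2\mathrm e^{-8n}$.*

*Proof.* We first reduce to Gaussian entries. Let $\zeta$ be a normalized entry and $t\ge0$. Using $x_+\le\mathrm e^{sx}/s$ with $s=\max\{t,\sigma\}/\sigma^2$, we get
$$\mathbb E(\pm\zeta-t)_+\le2\sigma\mathrm e^{-t^2/2\sigma^2}.$$
For a standard Gaussian $g$, we have $\mathbb E(\bar\sigma g-t)_+\ge\bar\sigma\,\mathbb P(g\ge1+t/\bar\sigma)\ge c\bar\sigma\mathrm e^{-t^2/\bar\sigma^2}$. This exceeds the previous bound when $\bar\sigma$ is a large multiple of $\sigma$. Both variables are centered, so $\mathbb E\psi(\zeta)\le\mathbb E\psi(\bar\sigma g)$ for every convex $\psi$. Since $\|S_{i,j}-I\|^q$ is convex in each entry separately, we may replace all normalized entries by independent copies of $\bar\sigma g$.

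For a standard Gaussian vector $g\in\mathbb R^n$, the heat equation gives
$$\partial_s\mathbb E|x+\sqrt sg|^q=\tfrac12q(q+n-2)\,\mathbb E|x+\sqrt sg|^{q-2}.$$
By Hölder's inequality and integration, $\|x+\sqrt sg\|_q^2\le|x|^2+s(n+q)$.

Let $|v|=1$, $v_\ell=S_{i,\ell}v$ and $\kappa=\bar\sigma^2(1+q/n)$. Apply this bound conditionally on the earlier layers, and then use Minkowski's inequality in $\mathbb L_{q/2}$:
$$\|v_\ell\|_q^2\le(1+\tfrac\kappa L)\|v_{\ell-1}\|_q^2,\qquad\|v_\ell-v\|_q^2\le\|v_{\ell-1}-v\|_q^2+\tfrac\kappa L\|v_{\ell-1}\|_q^2 .$$
Thus $\|v_j-v\|_q^2\le\mathrm e^{\kappa(j-i)/L}-1$. For $q\ge n$, a $\frac12$-net of size at most $5^n$ gives
$$\|S_{i,j}-I\|_q\le10\bigl(\mathrm e^{\kappa(j-i)/L}-1\bigr)^{1/2}.$$
Using the exponents $8n$ and $qn$ proves the two moment bounds.

Now consider the dyadic intervals $(i,j]=(m2^r,(m+1)2^r]\subset(0,L]$, and put $h=2^r/L$. Markov's inequality with $q=8n$ gives
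$$\mathbb P\bigl(\|S_{i,j}-I\|>\mathrm eCh^{1/4}\bigr)\le\mathrm e^{-8n}h^2 .$$
There are at most $1/h$ intervals at scale $h$. So none of these events occurs, except with probability $2\mathrm e^{-8n}$. Every interval $(i,j]$ is a disjoint union of dyadic intervals, with at most two of each length. Multiplying their bounds,
$$\|S_{i,j}-I\|\le\exp\bigl(C'((j-i)/L)^{1/4}\bigr)-1\le K((j-i)/L)^{1/4}.\qquad∎$$

### C.2 Traces of words

A *word* of length $m\ge1$ is a product $w$ of $m$ factors of the form $S_{i,j}$ or $S_{i,j}^\top$. Expand each factor using
$$S_{i,j}=\sum_{r\ge0}L^{-r/2}\sum_{j\ge\ell_1>\dots>\ell_r>i}W_{\ell_1}\cdots W_{\ell_r}.\tag{16}$$
By (F3), for Gaussian weights $\mathbb E\operatorname{tr}_nw=\sum_{g\ge0}c_gn^{-g}$. This is a finite sum whose coefficients are nonnegative and independent of $n$. Put $\varphi_L(w)=c_0$.

To define the continuous counterpart, attach an interval $J_i\subset[0,1]$ to the $i$th factor. A *diagram* $\pi$ consists of consecutive blocks of $r_1,\dots,r_m\ge0$ points, together with a noncrossing pairing that joins points of transposed blocks to points of untransposed blocks. Give each of its $|\pi|$ pairs an independent uniform label in $[0,1]$.

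Let $\Omega_\pi$ be the event that, for every $i$, the labels in block $i$ lie in $J_i$ and are decreasing if the factor is untransposed, or increasing if it is transposed. Set $\varphi(J)=\sum_\pi\mathbb P(\Omega_\pi)$.

**Lemma C.2 (Depth error).** *We have $0\le\varphi_L(w),\varphi(J)\le C^m$. Suppose that the interval attached to each factor $S_{i,j}$ or $S_{i,j}^\top$ has endpoints within $1/L$ of $i/L$ and $j/L$. Then $|\varphi_L(w)-\varphi(J)|\le C^m/L$.*

*Proof.* By (16) and (F3), $\varphi_L(w)=\sum_\pi\mathbb P(\Omega_\pi^L)$. Here $\Omega_\pi^L$ requires the layer indices $\lceil Lx\rceil$ of the labels $x$ to be strictly monotone in each block and to lie in the range of its factor.

Both events force the labels to be monotone in each block. By (F4), this has probability at most $\prod_i(r_i!)^{-1/2}$. There are at most $\prod_i2^{r_i}$ diagrams with given block sizes. This proves the first claim.

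The two events agree unless some label lies within $1/L$ of another label or of an endpoint of some $J_i$. Fix that label. Conditionally on the others, this has probability at most $2(|\pi|+2m)/L$. By (F4), the other labels are monotone in every block with probability at most $\prod_i((r_i-1)_+!)^{-1/2}$.

Now sum over the $|\pi|$ choices of the label and over all diagrams. Since $2|\pi|(|\pi|+2m)\le6m\prod_i2^{r_i}$,
$$|\varphi_L(w)-\varphi(J)|\le\frac{6m}L\Bigl(\sum_{r\ge0}\frac{4^r}{\sqrt{(r-1)_+!}}\Bigr)^m.\qquad∎$$

**Lemma C.3 (Width error).** *If $p\ge2$ and $n\ge\max\{4pm,d\}$, then*
$$\bigl\|\bar Z^\top w\bar Z-\varphi_L(w)I\bigr\|_p\le C^m\sqrt{(d+p)/n}.$$

*Proof.* Lemma C.1 and Hölder's inequality give $\|w\|_p\le C^m$. Apply (15) conditionally on $w$. It remains to prove $\|\operatorname{tr}_nw-\varphi_L(w)\|_p\le C^m\sqrt{p/n}$.

*Fluctuations.* Setting one row of $W_\ell$ to zero changes $w$ by a sum of at most $m$ matrices of rank at most one. The norm of each is at most $\|S_{\ell-1,\ell}-I\|$ times a product of $m+1$ norms $\|S_{i,j}\|$, taken in the original or the modified network. By Lemma C.1 and Hölder's inequality, $\operatorname{tr}_nw$ changes by at most $C^m/(n\sqrt L)$ in $\mathbb L_p$.

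Reveal the $nL$ rows one at a time. Each martingale difference has $\mathbb L_p$ norm at most twice this bound. So (F1) gives
$$\|\operatorname{tr}_nw-\mathbb E\operatorname{tr}_nw\|_p\le C^m\sqrt{p/n}.$$

*Replacement by Gaussians.* Following Lindeberg, replace the $n^2L$ normalized entries by standard Gaussians, one at a time. The third derivative of $w$ in one such entry is $(nL)^{-3/2}$ times a sum of at most $m^3$ matrices of rank at most one. Each has norm bounded by a product of $m+3$ norms $\|S_{i,j}\|$.

Lemma C.1 applies to every intermediate network, also when that entry is multiplied by a number in $[0,1]$. So the third derivative of $\operatorname{tr}_nw$ has $\mathbb L_2$ norm at most $C^mn^{-1}(nL)^{-3/2}$. The first two moments of the exchanged entries agree. Taylor's formula with integral remainder and Cauchy–Schwarz therefore bound the total change in $\mathbb E\operatorname{tr}_nw$ by $C^m(nL)^{-1/2}$.

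*The Gaussian mean.* Since $c_g\ge0$ and $n\ge m$,
$$0\le\sum_{g\ge1}c_gn^{-g}\le\frac mn\sum_{g\ge0}c_gm^{-g}.$$
The last sum is the expected normalized trace of the same word at width $m$. By Lemma C.1 at that width and Hölder's inequality, it is at most $C^m$. Adding the three estimates proves the lemma. ∎

### C.3 Proof of Proposition 4.7

At each point of its domain, $M^a_{mm'}$ or $M^b_{mm'}$ is an indicator times a block of $\bar Z^\top w\bar Z$, where $w$ has length $\bar m=m+m'+2$. The indicator requires the cell of $s$ to precede the cell of $t$ in each of the $m+m'$ kernels $S(t,s)$. Also, $F_0$ is an off-diagonal block of $\bar Z^\top S_{0,L}^\top\bar Z$.

Define $M_L$ by replacing $\bar Z^\top w\bar Z$ with $\varphi_L(w)I$. Define $M_\infty$ by replacing it with $\varphi(J)I$ and using the indicators $\mathbf 1_{s<t}$. The intervals attached to $a(t)$, $b(t)$ and $S(t,s)$ are $[0,t]$, $[t,1]$ and $[s,t]$, respectively.

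*Part 1.* The two indicators differ on a set of measure at most $\bar m/L$. Now apply Lemma C.2 and use $\sum_mC^m/\sqrt{m!}<\infty$.

*Part 2.* Let $\mathcal G$ be the event of $K$-regularity. Lemma C.1 and (15), with $A=I$ and $p=u$, give $\mathbb P(\mathcal G^c)\le2\mathrm e^{-8n}+\mathrm e^{-u}$. For every word of length $\bar m$,
$$\bigl\|\mathbf 1_{\mathcal G}\bigl(\bar Z^\top w\bar Z-\varphi_L(w)I\bigr)\bigr\|_u\le C^{\bar m}\sqrt{(d+u)/n}.$$
Indeed, if $n\ge4u\bar m$, this is Lemma C.3. Otherwise, regularity bounds the left side by $C^{\bar m}\le C^{\bar m}\sqrt{4u\bar m/n}$.

Minkowski's inequality now bounds the $\mathbb L_u$ norm of $\mathbf 1_{\mathcal G}\|M-M_L\|_{\mathfrak M}$ by $C\sqrt{(d+u)/n}$. Markov's inequality completes the proof of this part.

*Part 3.* The block structure holds by definition. Independence of the layers gives
$$\varphi_L(S_{i,j}^\top S_{i,j})=\varphi_L(S_{i,j}S_{i,j}^\top)=(1+1/L)^{j-i}.$$
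Hence $\int M^a_{00}M^b_{00}\,dt$ equals $\theta_LI$ for the array $M_L$. Letting $L\to\infty$ gives the same for $M_\infty$. For a network, this integral equals $\Theta_0$. Its factors are bounded when the network is regular, so the claimed inequality follows. ∎

## D. Moment Bounds, Sharpness and Stability

### D.1 Upper bound in Proposition 3.1, and Corollary 4.2

We first derive a crude bound by the expansion of [1, Appendix F]. Let $|V|\le R$ and expand $A_L\cdots A_1$ in powers of $V$. For $\boldsymbol\ell=(\ell_1<\dots<\ell_m)$, let $X_{\boldsymbol\ell}$ be the product of the $m+1$ independent norms
$$\|S_{0,\ell_1-1}\|,\ \|S_{\ell_1,\ell_2-1}\|,\ \dots,\ \|S_{\ell_m,L}\| .$$
Cauchy–Schwarz gives
$$\|A_L\cdots A_1\|\le\sum_{m\ge0}\frac{R^m}{\sqrt{m!}}\Bigl(L^{-m}\sum_{\boldsymbol\ell}X_{\boldsymbol\ell}^2\Bigr)^{1/2}.$$
By Lemma C.1 and Minkowski's inequality, the right side has $\mathbb L_q$ norm at most $\sum_mC_q^{m+1}R^m/m!$. It is independent of $Z$ and $z$. Using (15) for $Z$ and (F2) for $z$, we obtain
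$$\Bigl\|\sup_{|V|\le R}|F[V]|\Bigr\|_q\le C_q\bigl(1+\sqrt{d/n}\bigr)\mathrm e^{C_qR}.\tag{17}$$

Next, suppose that $X\ge0$ obeys the bound in (4) with probability at least $1-3\mathrm e^{-u}$, whenever $u\ge2$ and $n\ge C_0(d+u)$. Let $n\ge6C_0d$. Integrate the tail over $2\le u\le n/(2C_0)$ and apply Cauchy–Schwarz on the remaining event. This yields
$$\|X\|_p\le C_p\bigl(\sqrt{d/n}+L^{-1}\bigr)+C\mathrm e^{-cn/p}\|X\|_{2p}.\tag{18}$$

Take $X=\max_{k\le T}|F_k-F_k^\infty|$. Under clipping, (17) applies with $R=T\eta\tau$.

For Proposition 3.1, let the constants depend on $T$ and $\eta$. The required tail bound follows from (5) and Proposition 4.7. Use (18) if $n\ge6C_0d$, and (17) alone otherwise.

For Corollary 4.2(a), the tail bound is Theorem 4.1, which also bounds $|F_k^\infty|$ uniformly in $k$. If $T\eta\tau\le c_pn$ with $c_p$ small, the last term of (18) is exponentially small in $n$.

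For Corollary 4.2(b), take $X=\sup_k|\varepsilon_k-\varepsilon_k^\infty|$. On the event used to prove Theorem 4.1, the loss never increases, so training is never halted. The tail bound therefore still holds. On every outcome, $X\le|\varepsilon_0|+C$, so $\|X\|_{2p}\le C_p(1+\sqrt{d/n})$. This suffices if $n<6C_0d$, and (18) applies otherwise. ∎

### D.2 Lower bound in Proposition 3.1

We have $F_0^\infty=0$, and independence gives $\mathbb E|F_0|^2=(1+1/L)^Ld/n$. So it suffices to treat the case $\sqrt{d/n}\le c'/L$, for a small constant $c'$.

Consider a $K$-regular network and put $\delta=\|M-M_L\|_{\mathfrak M}$. By (1) and (6),
$$a(t)^\top\bigl(Y_1(t)-a(t)\bigr)=-\int M^a_{01}(t,s)\,\gamma_0^\top a(s)^\top Y_1(s)\,ds .$$
The component $M^a_{01}$ pairs $Z$ with $z$, so it vanishes in $M_L$. Hence $\|\bar\Theta_0-\Theta_0\|\le C\delta$.

Put $v=\Sigma F_\star\ne0$. By (3) and Proposition 4.7(3),
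$$|F_1-\Psi(\theta_L)v|\le C\delta,\qquad\Psi(\theta)=\eta\min\bigl\{\theta,\ \tau\sqrt\theta/|v|\bigr\}.$$
The same computation along a reference sequence gives $F_1^\infty=\Psi(\mathrm e)v$. The slope of $\Psi$ on $[1,\mathrm e]$ is bounded below by a positive constant, and
$$\mathrm e-\theta_L\ge\mathrm e-\mathrm e^{1-1/L}\ge1/L .$$
Apply Proposition 4.7(2) with $u=2$. If $c'$ is small, then with probability greater than $\frac12$,
$$|F_1-F_1^\infty|\ge c/L-C\sqrt{d/n}\ge c/(2L).\qquad∎$$

### D.3 Proof of Proposition 3.2

Here $\mathcal E$ is a line and $|\varepsilon_k|=|f_{n,L}^{(k)}(x)|$. For regular networks, Lemma A.1 and induction give $|V_k|+|\varepsilon_k|\le C_{k,\eta}|\varepsilon_0|$. Since $\varepsilon_0^\infty=0$, we obtain $\varepsilon_k^\infty=0$ and $H_k^\infty=\mathrm eq_0$ for all $k$.

Write $\eta\mathrm eq_0=2+3\omega$ with $\omega>0$, and let the constants depend on $\eta$. Given all weights except $z$, the initial output is centered Gaussian with variance $|S_{0,L}Zx|^2/(nd)$. By Lemma C.3, this variance is at least $q_0/(2n)$ with probability tending to one. Together with Proposition 4.7, this shows that with probability tending to one the network is $K$-regular, $\eta H_0\ge2+2\omega$, and $|\varepsilon_0|\ge1/n$.

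On this event, suppose that $|V_r|\le1$ and $|\varepsilon_r|\le\alpha$ for $r\le k$. Suppose also that $|\varepsilon_{r+1}|\ge(1+\omega)|\varepsilon_r|$ for $r<k$. Then $\sum_{r\le k}|\varepsilon_r|\le C\alpha$, so $|V_k|,|V_{k+1}|\le C\alpha$.

For small $\alpha$, Lemma A.1 gives $|V_{k+1}|\le1$, $\chi_k=1$ and $\eta\bar H_k\ge2+\omega$. By (3), $|\varepsilon_{k+1}|\ge(1+\omega)|\varepsilon_k|$. The residual therefore grows geometrically until it exceeds $\alpha$, which takes at most $C\log n$ steps. ∎

### D.4 Proof of Theorem 4.3

Stability implies that
$$R=2+\eta\sum_k\langle\varepsilon_k^\infty,H_k^\infty\varepsilon_k^\infty\rangle^{1/2}<\infty .$$
Let $\alpha>0$ be a small number, chosen below. Pick $k_0$ with $|\varepsilon_{k_0}^\infty|<\alpha$ and $\|I-\eta H_{k_0}^\infty\|\le1-\omega$. By (5), there is $\delta_1>0$ such that every $K$-regular network with $\|M-M_\infty\|_{\mathfrak M}\le\delta_1$ satisfies
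$$\max_{k\le k_0}|V_k|\le\eta\sum_{k<k_0}\langle\varepsilon_k,H_k\varepsilon_k\rangle^{1/2}\le R-1,\qquad|\varepsilon_{k_0}|\le\alpha,\qquad\|I-\eta H_{k_0}\|\le1-\tfrac34\omega .$$

Suppose that $|V_r|\le R$ and $|\varepsilon_r|\le(1-\omega/2)^{r-k_0}\alpha$ for $k_0\le r\le k$. By Lemma A.1,
$$|\nabla\mathcal L(V_k)|\le C\alpha,\qquad\sum_{r=k_0}^k|V_{r+1}-V_r|\le C\alpha/\omega .$$
Here $C$ depends on $R$ and $\eta$, but not on $\alpha$ or $k_0$. So we can choose $\alpha$ small enough that $|V_{k+1}|\le R$, $\chi_k=1$ and $\eta\|\bar H_k-H_{k_0}\|\le\omega/4$. Then $\|I-\eta\bar H_k\|\le1-\omega/2$, and (3) continues the induction.

All these networks thus satisfy the hypotheses of Proposition 4.6 with $T=\infty$, $\nu=\omega/(2\eta)$ and a larger fixed $R$. Comparison with a reference sequence gives $\sup_k\operatorname{Err}_k\le C\|M-M_\infty\|_{\mathfrak M}$. Proposition 4.7 completes the proof. ∎

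## E. Extension to Vector-Valued Outputs

Let $z$ have a fixed number $d_{\rm out}$ of columns, with entries as in Section 2.1. Then $F$, $\varepsilon$ and $\gamma$ are $d\times d_{\rm out}$ matrices with the Frobenius norm, and $\mathcal E$ consists of those whose columns lie in the range of $\Sigma$. Define the operators
$$\Theta\gamma=\int Y^\top Y\,\gamma\,B^\top B\,dt,\qquad\bar\Theta_k\gamma=\int Y_{k+1}^\top Y_k\,\gamma\,B_k^\top B_k\,dt .$$
Identities (1)–(3) and (6) are unchanged. Lemma A.1 and Appendices B and C do not use that the output is scalar, except through the size of $\bar Z$. Hence the construction of the limit, the upper bound in Proposition 3.1, and Theorem 4.3 remain valid, with constants that also depend on $d_{\rm out}$.

**Proposition E.1 (Whitened inputs).** *If $\Sigma=\lambda I$, then for every target $F_\star$ and every $\tau$, all sufficiently small $\eta$ are stable.*

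*Proof.* Write $F_\star=O_1DO_2^\top$, with $O_1,O_2$ orthogonal and $D$ rectangular diagonal. Take the direct sum of $\max\{d,d_{\rm out}\}$ copies of a reference network with one input and one output. Let the $i$th columns of $ZO_1$ and $zO_2$, when they exist, be the input and output vectors of copy $i$. By Proposition 4.7(3), these direct sums form a reference sequence.

Training preserves the direct sum. Each copy with $i\le\min\{d,d_{\rm out}\}$ runs scalar gradient descent with target $D_{ii}$ and the common factors $\chi_k$. The other copies do not move.

The path-length bound in Appendix A uses only $\chi_k\in(0,1]$, so it applies to each copy. The full gradient is then bounded, so $\chi_k$ is bounded below. The last paragraph of Appendix A now gives geometric decay of $\varepsilon_k$, uniformly along the sequence.

It remains to bound $H_k$ on both sides. Since $|V_k|$ is bounded, Gronwall's inequality shows that a product of at most $hL$ consecutive trained layers is within $Kh^{1/4}+C\sqrt h$ of $I$. Fix $h$ so that this is at most $\frac12$. For large depth, every partial product splits into boundedly many such pieces. Hence the singular values of $Y_k(t)$ and $B_k(t)$ lie in $[c,C]$, uniformly in $k$, $t$ and $\eta\le\eta_0$. Thus $cI\preceq H_k^\infty\preceq CI$, which proves stability for $\eta\le\min\{\eta_0,1/C\}$. ∎
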